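# The Number of Preemptions in Optimal Schedules for General Target Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many preemptions are needed to schedule $n$ jobs optimally on $m\le n$ uniformly related machines, when the cost is a continuous, symmetric and monotone function of the machine loads. The known bound, due to Gonzalez and Sahni for the makespan and to Epstein and Tassa for convex target functions, is $2(m-1)$ preemptions in total. We sharpen it in two directions. First, we show that there is always an optimal schedule that meets this bound and preempts *no job more than twice*. Given the optimal loads, its preemption times have a closed form. For the makespan, deciding whether one preemption per job suffices is strongly NP-hard, and every optimal semi-online algorithm can be forced to preempt a single job $m-1$ times. Second, we show that the total depends on the target function. For the $\ell_p$-norm, $1<p<\infty$, the worst-case total lies between $2(m-1)-\lfloor m/p\rfloor$ and $2(m-1)-\lfloor m/(30p\lceil\log_2p\rceil)\rfloor$.

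**Keywords:** Preemptive scheduling, Uniformly related machines, Number of preemptions, Majorization.

## 1 Introduction

We are concerned with the amount of preemption that optimality forces on a schedule. An input consists of:

- jobs $J_1,\dots,J_n$ with weights $w_1\ge\dots\ge w_n>0$;
- machines $M_1,\dots,M_m$, $2\le m\le n$, with speeds $s_1\ge\dots\ge s_m>0$.

**Definition 1.1** *A segment assigns a job to a machine $M_j$ during a nonempty interval $[t,t')\subset[0,\infty)$, and performs $s_j(t'-t)$ units of work. A schedule is a finite set of segments in which each $J_i$ receives $w_i$ units of work, and segments that share a job or a machine are disjoint in time. A job with $r$ segments is preempted $r-1$ times.*

The *load* $\lambda_j$ is the time at which the last segment on $M_j$ ends, or $0$ if there is none. A schedule is *optimal* if it minimizes a given target function $f(\lambda_1,\dots,\lambda_m)$. Throughout, $f$ is continuous, symmetric and non-decreasing in each argument. The main examples are the $\ell_p$-norms, where $p=\infty$ gives the makespan.

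For the makespan on identical machines, McNaughton's rule [10] uses at most $m-1$ preemptions and preempts no job more than once. For related machines, Gonzalez and Sahni [6] showed that $2(m-1)$ preemptions suffice and are sometimes necessary. Simpler algorithms were given by Shachnai, Tamir and Woeginger [11] and by Ebenlendr and Sgall [2]. Epstein and Tassa [4] extended the upper bound to all convex target functions. It remains the benchmark in recent work on real-time scheduling [7]. A related line of research measures the loss in cost when the total number of preemptions is restricted [1, 3, 9, 12].

These results leave two questions unanswered. The first is how the preemptions can be shared among the jobs, since the algorithm of [4] may cut one job into $m$ parts. Job-wise limits on preemptions were studied in [11], where approximation schemes are given for the makespan under such limits. However, we know of no earlier limit, independent of $m$, that preserves optimality on related machines. The second question is whether the bound $2(m-1)$, whose tightness is noted in [4] only for the makespan, is tight for the other norms. We show that two preemptions per job suffice, and that for every finite $p$ the bound $2(m-1)$ can be lowered by a term linear in $m$.

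Section 2 collects the properties of optimal loads that we need and states our first main result, Theorem 2.3. It provides an optimal schedule in which the numbers of preemptions of $J_1,\dots,J_n$ are at most
$$
1,\ \underbrace{2,\dots,2}_{m-2},\ 1,\ \underbrace{0,\dots,0}_{n-m}\ . \tag{1}
$$
These numbers add up to $2(m-1)$, so for the makespan none of them can be lowered. Section 3 presents and analyzes the algorithm behind this result. As in [4], the target function enters only through the choice of the loads. The algorithm does not place the jobs one after another. It computes all preemption times at once from prefix sums. Appendix A works out an example.

Section 4 turns to specific target functions. For the makespan, Section 4.1, we show that a limit of one preemption per job makes the problem strongly NP-hard. We also show that no constant limit can be achieved by an optimal semi-online algorithm, such as those of [2, 4]. Section 4.2 contains our second main result. Let $N_p(m)$ be the least number such that every input with $m$ machines has an $\ell_p$-optimal schedule with at most that many preemptions. Then, for $1<p<\infty$,
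$$
2(m-1)-\left\lfloor \frac mp\right\rfloor\ \le\ N_p(m)\ \le\ 2(m-1)-\left\lfloor\frac{m}{30p\lceil\log_2p\rceil}\right\rfloor . \tag{2}
$$

We remark that (2) determines the saving per machine only up to a factor $O(\log 2p)$. Also, the upper bound in (2) uses a second construction, for which we do not claim the job-wise bounds (1).

## 2 Properties of optimal loads

Let $W_k=w_1+\dots+w_k$ for $k<m$, and let $W_m=w_1+\dots+w_n$. Given loads $\lambda_j$, we write $\mu_j=s_j\lambda_j$. A vector $\lambda$ is *admissible* if $\lambda_1\ge\dots\ge\lambda_m\ge0$ and
$$
\sum_{j=1}^k\mu_j\ge W_k\quad(1\le k<m),\qquad \sum_{j=1}^m\mu_j=W_m\ . \tag{3}
$$
The next two propositions are essentially contained in [4]. We prove them in the form in which they are used here.

**Proposition 2.1** *Let $\nu_1\ge\dots\ge\nu_m$ be the sorted loads of a schedule. Then there is an admissible $\lambda$ with $\lambda_j\le\nu_j$ for all $j$.*

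**Proof.** At time $t$ at most $|\{j:\nu_j>t\}|$ machines are working. Hence any $k$ jobs are processed at a total rate of at most $\sum_{j\le k,\ \nu_j>t}s_j$. With $k=m$, the same bound applies to all the jobs together. Integration gives $\sum_{j\le k}s_j\nu_j\ge W_k$ for $1\le k\le m$.

Now decrease $\nu_m$ towards zero, then $\nu_{m-1}$, and so on, until $\sum_js_j\nu_j=W_m$. The vector stays sorted, and each prefix sum is either unchanged or equal to $W_m$. $\square$

**Proposition 2.2** *Let $1<p<\infty$. Some admissible vector of minimal $\ell_p$-norm satisfies*
$$
s_j(\lambda_j-\lambda_k)\ \ge\ \frac{\mu_j-\mu_k}{p}\ ,\qquad 1\le j<k\le m\ . \tag{4}
$$

**Proof.** Minimize $\sum_j\lambda_j^p$ over all nonnegative vectors that satisfy (3), sorted or not. For $j<k$, moving weight from $\mu_k$ to $\mu_j$ preserves (3). Therefore $\lambda_j^{p-1}/s_j\ge\lambda_k^{p-1}/s_k$ at the minimum. In particular $\lambda_j\ge\lambda_k$, so the minimizer is admissible.

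If $\lambda_j=0$, then (4) is trivial. Otherwise let $u=\lambda_k/\lambda_j$. The inequality above gives $\mu_k\ge u^p\mu_j$, whence
$$
\mu_j-\mu_k\le(1-u^p)\mu_j\le p(1-u)\mu_j=p\,s_j(\lambda_j-\lambda_k)\ .\qquad\square
$$

We can now state the first main result.

**Theorem 2.3** *For every continuous, symmetric and monotone target function, every input has an optimal schedule in which $J_1$ and $J_m$ are preempted at most once, $J_2,\dots,J_{m-1}$ are preempted at most twice, and no other job is preempted.*

**Proof.** The admissible vectors form a nonempty compact set. Let $\lambda$ minimize $f$ on it. By Proposition 2.1, no schedule costs less than $f(\lambda)$. Theorem 3.5 below gives a schedule with loads $\lambda$ and the stated numbers of preemptions. $\square$

We end this section with two comments.

- *On symmetry.* The theorem fails without this assumption. Take distinct speeds, $f=\max_j\lambda_j/j$, $w_1=\sum_js_j$, and further jobs of total weight at most $s_2$. The optimal value is $1$. It is attained only if $J_1$ runs on $M_j$ during $[j-1,j)$ for every $j$.
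- *On majorization.* When $n=m$ and $\lambda=(1,\dots,1)$, condition (3) says that $s$ majorizes $w$. The times that the jobs spend on the machines then form a doubly stochastic matrix $D$ with $w=Ds$. Thus Theorem 3.5 shows that the matrix in the Hardy–Littlewood–Pólya theorem [8] may be chosen with at most three nonzero entries in every row.

## 3 An algorithm with two preemptions per job

### 3.1 The algorithm

Let $\lambda$ be admissible. We add *dummy* machines $M_{m+1},\dots,M_n$ with $s_i=\lambda_i=\mu_i=0$, and call the indices $1,\dots,m$ *real*. The work that $M_i$ has to perform by time $t$ is
$$
F_i(t)=s_i\min(t,\lambda_i)\ ,\qquad\text{and}\qquad F_1(t)\ge F_2(t)\ge\dots\ge F_n(t)\ . \tag{5}
$$
We compare each machine with the job of the same index. Let
$$
P=\{i:\mu_i>w_i\},\qquad N=\{i:\mu_i<w_i\},\qquad \delta_i=|\mu_i-w_i|\ .
$$
All dummy indices belong to $N$. By (3), the sums $\sum_{i\in P}\delta_i$ and $\sum_{i\in N}\delta_i$ have a common value $\Delta$.

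**Algorithm 3.1**

1. *Divide $[0,\Delta]$ into consecutive intervals $[\alpha_j,\beta_j]$ of lengths $\delta_j$, $j\in P$, in increasing order of $j$. Divide it a second time into intervals $[\alpha_k,\beta_k]$ of lengths $\delta_k$, $k\in N$, in increasing order of $k$.*
2. *Call $(j,k)\in P\times N$ an edge if the two intervals overlap in a positive length $x_{jk}$. Let $G$ be the resulting graph on $\{1,\dots,n\}$.*
3. *For each edge, set $c_{jk}=\beta_j-\alpha_k$, and let $t_{jk}$ be the first time $t$ at which*
$$
F_j(t)-F_k(t)=c_{jk}\ . \tag{6}
$$
4. *At time $0$, place one token on each of the $n$ machines. For each edge $(j,k)$, swap the tokens on $M_j$ and $M_k$ at time $t_{jk}$.*
5. *Give $J_i$ the token that ends on $M_i$. Process $J_i$ on $M_j$ at all times $t<\lambda_j$ at which its token is on $M_j$.*

Steps 1 and 2 are the north-west corner rule for transportation problems. Transfers from an earlier surplus to a later deficit are classical in the theory of majorization [8]. The job-wise bound comes from the timing of these transfers in Step 3.

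### 3.2 Analysis

**Lemma 3.2** *(i) Any two edges can be named $(j,k)$ and $(j',k')$ so that $j\le j'$ and $k\le k'$. Thus the edges are totally ordered, and $G$ is a forest.*

*(ii) Every edge $(j,k)$ satisfies $j<k$ and $0<c_{jk}<\delta_j+\delta_k\le\mu_j-\mu_k$.*

**Proof.** The order in (i) is the order of the overlaps along $[0,\Delta]$. If $G$ had a cycle, its first edge $(j,k)$ would be adjacent to edges $(j,k')$ and $(j',k)$ with $k'>k$ and $j'>j$. These two edges are incomparable, a contradiction.

By (3), all prefix sums of $\mu_i-w_i$ are nonnegative. Hence, if $k\in N$ is smaller than $j\in P$, then $\beta_k\le\alpha_j$ and $(j,k)$ is not an edge. For an edge, the numbers $\beta_j-\alpha_k$ and $\beta_k-\alpha_j$ are positive, and their sum is
$$
\delta_j+\delta_k=(\mu_j-\mu_k)-(w_j-w_k)\le\mu_j-\mu_k\ .\qquad\square
$$

The continuous function $F_j-F_k$ starts at $0$ and reaches $\mu_j-\mu_k$. So $t_{jk}$ exists and is positive.

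**Lemma 3.3** *(i) If $(j,k)$ and $(j,k')$ are edges with $k'>k$, then $t_{jk'}<t_{jk}$.*

*(ii) If $(j,k)$ and $(j',k)$ are edges with $j'<j$, then $t_{j'k}<t_{jk}$.*

*(iii) No token moves more than twice.*

**Proof.** In (i) we have $F_j-F_{k'}\ge F_j-F_k$ by (5), while $c_{jk'}<c_{jk}$. The larger function reaches the smaller value strictly earlier. In (ii) we have $F_{j'}-F_k\ge F_j-F_k$ and $c_{j'k}<c_{jk}$, and the same argument applies. In particular, the swaps at any one machine occur at distinct times, so Step 4 is well defined.

For (iii), we claim that a swap which is not the first at one of its machines is the last at the other. Suppose that $(j,k)$ is not the first swap at $M_j$. By (i), there is an edge $(j,k')$ with $k'>k$. Lemma 3.2(i) then excludes edges $(j',k)$ with $j'>j$. By (ii), $(j,k)$ is therefore the last swap at $M_k$. Suppose next that $(j,k)$ is not the first swap at $M_k$. Then there is an edge $(j',k)$ with $j'<j$. It excludes edges $(j,k')$ with $k'<k$, so $(j,k)$ is the last swap at $M_j$.

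The second move of a token is not the first swap at the machine that it leaves. Hence it is the last swap at the machine that it enters. $\square$

**Lemma 3.4** *Each job $J_i$ receives exactly $w_i$ units of work.*

**Proof.** Write the work accumulated up to time $t$ by the token that is currently on $M_i$ as $F_i(t)+D_i(t)$. Then $D_i(0)=0$, and $D_i$ changes only at the swaps of $M_i$. We prove, by induction on the time of the swap, that the swap $(j,k)$ decreases $D_j$ by $x_{jk}$ and increases $D_k$ by $x_{jk}$.

By Lemma 3.3, the earlier swaps at $M_j$ correspond to the part of $[\alpha_j,\beta_j]$ to the right of $\beta_k$. The earlier swaps at $M_k$ correspond to the part of $[\alpha_k,\beta_k]$ to the left of $\alpha_j$. Just before the swap we therefore have
$$
D_j=-\max(\beta_j-\beta_k,0),\qquad D_k=\max(\alpha_j-\alpha_k,0)\ .
$$
By (6), the token on $M_j$ is then ahead of the token on $M_k$ by
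$$
\beta_j-\alpha_k+D_j-D_k=\min(\beta_j,\beta_k)-\max(\alpha_j,\alpha_k)=x_{jk}\ .
$$
Swapping the two tokens thus has the claimed effect.

The overlaps at a vertex $i$ add up to $\delta_i$. So the final value of $D_i$ is $w_i-\mu_i$, and the token that ends on $M_i$ receives $w_i$. $\square$

**Theorem 3.5** *For every admissible $\lambda$, Algorithm 3.1 produces a schedule with loads $\lambda$ that obeys the bounds (1). Moreover, if the subgraph of $G$ induced by the real indices has $\kappa$ components, the schedule has at most $2(m-1)-(\kappa-1)$ preemptions.*

**Proof.** At every moment there is one token on each machine. Hence no job runs in parallel with itself, and $M_j$ works exactly during $[0,\lambda_j)$. Together with Lemma 3.4, this shows that we have a schedule with loads $\lambda$.

A stay of a token on a real machine yields at most one segment, and a stay on a dummy machine yields none. By Lemma 3.3, the route of the token of $J_i$ is a final part of a sequence $M_{i'},M_v,M_i$, where
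$$
i'<i<v\quad\text{if } i\in P,\qquad\qquad v<i<i'\quad\text{if } i\in N\ .
$$
If $\mu_i=w_i$, the token does not move. Thus every job has at most three segments.

For $i>m$ we have $i\in N$, so only $M_v$ can be real. For $i=m$, a route of three machines contains a dummy one. For $i=1$ we have $i\notin N$ by (3), so there is no index $i'$. This proves (1).

Finally, a swap cuts the time of each of its real machines at most once. The forest $G$ has at most $n-1$ edges, and $m-\kappa$ of them have two real ends. The number of segments is therefore at most $m+(n-1)+(m-\kappa)$. Subtracting $n$ gives the last claim. $\square$

### 3.3 Implementation

Equation (6) has the explicit solution
$$
t_{jk}=\begin{cases}c_{jk}/(s_j-s_k)&\text{if } c_{jk}\le(s_j-s_k)\lambda_k\ ,\\[2pt] (c_{jk}+\mu_k)/s_j&\text{otherwise.}\end{cases} \tag{7}
$$
The edges are found by merging two lists of prefix sums, and Lemma 3.3 gives the order of the swaps at each machine. The analysis uses $w_j\ge w_k$ only for $j\le m$, so only the $m$ largest jobs have to be selected and sorted. Given $\lambda$, the algorithm therefore takes $O(n+m\log m)$ arithmetic operations. Methods for computing optimal loads for several classes of target functions appear in [4].

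## 4 Specific target functions

### 4.1 The makespan

The optimal makespan is $\max_kW_k/(s_1+\dots+s_k)$, see [6]. Setting all loads to this value and trimming them as in Proposition 2.1 gives an admissible vector. Hence the makespan problem with a limit of two or more preemptions per job is solved exactly in $O(n+m\log m)$ operations. A limit of one behaves differently.

**Theorem 4.1** *When $m$ is part of the input, it is strongly NP-hard to decide whether some schedule of optimal makespan preempts every job at most once.*

**Proof.** We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [5, problem SP17]. Its input consists of positive integers $a_h,b_h,z_h$, $1\le h\le r$, with $\sum z_h=\sum a_h+\sum b_h$. The question is whether the $a$'s can be paired with the $b$'s so that the pair sums are $z_1,\dots,z_r$.

Let $K=2\sum z_h$. Take $r$ fast machines of speeds $1+3K+z_h$ and $r$ slow machines of speed $1$. Take $2r$ jobs, of weights $1+K+a_h$ and $1+2K+b_h$. The total weight equals the total speed, and every weight lies between the slow speed and all the fast speeds. So $(1,\dots,1)$ is admissible and the optimal makespan is $1$. In an optimal schedule all machines, and hence all jobs, are busy throughout $[0,1)$.

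Suppose that each job in such a schedule has at most two segments. Then each segment starts at $0$ or ends at $1$, so each machine carries at most two segments. Each of the $2r$ jobs needs a fast machine. Consequently, every job has exactly one fast segment, and every fast machine is shared by exactly two jobs. The two jobs on the $h$th fast machine spend a total time of $1$ on slow machines, so their weights add up to $2+3K+z_h$. By the choice of $K$, one of them comes from some $a$ and the other from some $b$, with $a+b=z_h$.

Conversely, suppose that a pairing exists. Give each pair its fast machine and one slow machine. Start the job of weight $1+K+a$ on the fast machine, and swap the two jobs at time $(K+a)/(3K+z_h)$. $\square$

The algorithm of [4] is *semi-online*: once the loads are known, it accepts the jobs in any order and fixes the segments of each job before seeing the next. This property is incompatible with a constant job-wise bound.

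**Theorem 4.2** *Let the speeds be distinct. Consider a semi-online algorithm that is told that $n=m$ and that the loads $(1,\dots,1)$ are admissible, and that always achieves makespan $1$. On some input it runs one job on all $m$ machines.*

**Proof.** Scale so that $s_1=1$. Let $\gamma=\min_j(s_j-s_{j+1})$ and $\varepsilon_i=(\gamma/3)^i$. For $1\le h\le m-1$, the input $I_h$ presents, in this order:

- jobs $A_1,\dots,A_h$, where $A_i$ has weight $s_{m-i}-\varepsilon_i$;
- jobs of weights $s_1,\dots,s_{m-h-1}$;
- one job of weight $s_m+\varepsilon_1+\dots+\varepsilon_h$.

Since $\sum_i\varepsilon_i\le\gamma/2$, the $j$th largest weight is at most $s_j$ for $j<m$. The total weight is $\sum_js_j$, so $(1,\dots,1)$ is admissible.

In $I_h$, the jobs of the second group must occupy $M_1,\dots,M_{m-h-1}$ completely. The inputs $I_h$ and $I_{m-1}$ agree on their first $h$ jobs. Hence, on input $I_{m-1}$, the job $A_h$ uses only $M_{m-h},\dots,M_m$. If it spends time $y$ on $M_{m-h}$, then
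$$
ys_{m-h}\ \le\ s_{m-h}-\varepsilon_h\ \le\ s_{m-h}-(1-y)\gamma\ .
$$
So $\varepsilon_h\le1-y\le\varepsilon_h/\gamma$. It follows that $A_1,\dots,A_{m-1}$ together occupy $M_{m-h}$ for a time of at most
$$
1-\varepsilon_h+\sum_{i>h}\varepsilon_i/\gamma\ \le\ 1-\varepsilon_h/2\ .
$$
They occupy $M_m$ for a time of at most $\sum_i\varepsilon_i/\gamma\le1/2$. Every machine must be busy throughout $[0,1)$, so the last job runs on all of them. $\square$

### 4.2 The $\ell_p$-norm

Here we prove (2). The dependence on $p$ has a simple source. A swap between two working machines costs two preemptions, but it costs only one if the slower machine has already stopped. By (4), at least a fraction $1/p$ of the difference $\mu_j-\mu_k$ is performed after $M_k$ has stopped.

#### 4.2.1 A lower bound

**Theorem 4.3** *Let $1<p\le\infty$, with the convention $m/\infty=0$. There is an input with $n=m$ for which every $\ell_p$-optimal schedule has at least $2(m-1)-\lfloor m/p\rfloor$ preemptions, and at least $m-2-\lfloor m/p\rfloor$ jobs that are preempted twice or more.*

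**Proof.** Let $s_1=1$ and $s_2=\dots=s_m=s<1$. Put $u=s^{1/(p-1)}$, which is $1$ when $p=\infty$. Take $m$ jobs of weight $w=(1+(m-1)su)/m$. The vector $(1,u,\dots,u)$ is admissible.

The loads of any schedule satisfy $\sum_js_j\lambda_j\ge mw$. By the equality case of Hölder's inequality, $(1,u,\dots,u)$ is the unique vector of least norm under this constraint. So every optimal schedule has these loads and no idle time. In particular, every job runs throughout $[0,u)$.

Call a job *late* if it does not use $M_1$ before time $u$. A late job needs another $w-su=(1-su)/m$ units of work from $M_1$ during $[u,1)$. The number $h$ of late jobs is thus at most $m(1-u)/(1-su)$. This bound is $0$ for $p=\infty$. For finite $p$ it equals $m(1-u)/(1-u^p)$, which tends to $m/p$ as $s\to1$. We may therefore fix $s$ so that always $h\le\lfloor m/p\rfloor$.

Each late job is preempted, and the other $m-h$ jobs share $M_1$ during $[0,u)$. If $m-h=1$, we already have $h=2(m-1)-h$ preemptions, and the second claim is trivial. Otherwise each of these $m-h$ jobs is preempted as well. Except for the first and the last job on $M_1$ in $[0,u)$, each of them runs on a slow machine both before and after a visit to $M_1$. So at least $m-h-2$ jobs are preempted twice or more, and the total is at least $m+(m-h-2)=2(m-1)-h$. $\square$

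In particular, for every $p>1$ the constant two in Theorem 2.3 is best possible once $m$ is large enough.

#### 4.2.2 An upper bound

**Theorem 4.4** *Let $1<p<\infty$ and $L=\lceil\log_2p\rceil$. Every input has an $\ell_p$-optimal schedule with at most $2(m-1)-\lfloor m/(30pL)\rfloor$ preemptions.*

Fix $\lambda$ as in Proposition 2.2, and keep the notation of Section 3. A *flow* assigns nonnegative values to pairs $(j,k)\in P\times N$ with $j<k$. We regard such a pair as directed from $j$ to $k$. The *margin* of a vertex is the sum of the values at it, and two flows are *equivalent* if they have the same margins. A *forest flow* is a flow together with a forest of such pairs that contains all pairs of positive value. The overlaps $x_{jk}$ form a forest flow on $G$ with margins $\delta_i$.

A *light star* in a forest flow is a set of edges between real indices, with a common endpoint, whose total value $X$ satisfies
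$$
X\le(\mu_j-\mu_k)/p\qquad\text{for each of its edges }(j,k)\ .
$$
A *light edge* is a light star with one edge. We first show that every edge of a light star saves a preemption. We then reroute the flow so as to create many such edges.

**Lemma 4.5** *Suppose that a forest flow with margins $\delta_i$ contains vertex-disjoint light stars with $g$ edges in all. Then some schedule with loads $\lambda$ has at most $2(m-1)-g$ preemptions.*

**Proof.** We use composite machines, as in [6]. A *track* is a set of pieces of machine time that are disjoint in time. Its *capacity* is the work that these pieces can perform. Initially, track $i$ is the single piece $[0,\lambda_i)$ on $M_i$, and the dummy tracks are empty.

To *exchange* two tracks at time $t$ is to interchange their parts after $t$. This yields two tracks and cuts at most two pieces. It cuts at most one piece if one of the tracks has no piece with $t$ in its interior.

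We process the edges one at a time, skipping those of value zero. For an edge $(j,k)$ of value $x$, we move capacity $x$ from track $j$ to track $k$ by one exchange. This is possible in any order of the edges. Indeed, track $j$ currently has capacity at least $w_j+x$, and track $k$ has capacity at most $w_k\le w_j$. The amount moved is continuous in $t$, is at least $x$ at $t=0$, and vanishes for large $t$. In the end track $i$ has capacity $w_i$, and we give it to $J_i$.

We begin with the light stars, and process the edges $(j,k)$ of each star in non-decreasing order of $j$. Let $y$ be the total value of its edges up to and including the current one. We make the exchange at time
$$
t=\lambda_j-y/s_j\ .
$$
By (4), $t\ge\lambda_k$. These times strictly decrease along the star. There are two cases.

- If the centre is $j$, then track $k$ is untouched and ends by time $t$. It receives the last $x$ units of capacity of track $j$.
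- If the centre is $k$, then track $j$ is untouched. Track $k$ consists of its original piece and, after the first exchange, one piece of capacity $y-x$ that starts later than $t$. The latter is replaced by the piece $[t,\lambda_j)$ on $M_j$, of capacity $y$.

In both cases the amount moved is $x$, and at most one piece is cut.

We then process the remaining edges. The first exchange at each of the $n-m$ dummy indices involves an empty track, so it too cuts at most one piece. The final number of pieces is at most
$$
m+2(n-1)-g-(n-m)=n+2(m-1)-g\ .\qquad\square
$$

Let $T$ be a subtree of $G$ on real indices, carrying the values $x_{jk}$ of its edges. Call $T$ *good* if this flow is equivalent to a forest flow on the same vertices that has a light edge.

**Lemma 4.6** *Let $j\in P$ and $k\in N$ be vertices of $T$ with $j<k$, and let $C$ be a set of vertices that contains $j$ but not $k$. Suppose that, in some flow equivalent to that of $T$, nothing enters $C$ and the amount $\eta$ that leaves $C$ is at most $(\mu_j-\mu_k)/p$. Then $T$ is good.*

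**Proof.** If the support of this flow has a cycle, raise and lower its values alternately until one of them vanishes. By repeating this, we reach an equivalent flow whose support is a forest contained in the old support. Still nothing enters $C$, so the margins force the amount that leaves $C$ to be $\eta$.

If the forest does not connect all vertices of $T$, add an edge of $T$ between two of its components, with value zero. This edge is light.

Otherwise, consider the path from $j$ to $k$. Its odd-numbered edges are those traversed from $P$ to $N$. The edge on which it first leaves $C$ is one of them, so their least value $\theta$ is at most $\eta$. If the path is a single edge, that edge is light. If not, subtract $\theta$ from the odd-numbered edges and add it to the even-numbered ones. Delete an edge whose value became zero, and insert $(j,k)$ with value $\theta$. This gives an equivalent forest flow in which $(j,k)$ is light. $\square$

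**Lemma 4.7** *If $T$ has more than $8pL$ edges, then it is good.*

**Proof.** Lay out the edges of $T$ in their order as consecutive intervals of lengths $x_{jk}$, starting at $0$. The edges at a vertex $i$ are consecutive, and they cover an interval of length at most $\delta_i$. In this proof, $[\alpha_i,\beta_i]$ denotes that interval, and all vertex sets are taken within $T$.

Let $a\in P$ and $b\in N$ be the smallest and the largest vertex of $T$, and let $R=\mu_a-\mu_b$. For an edge $e=(j,k)$, put
$$
c_e=\beta_j-\alpha_k,\qquad u_e=\mu_a-\mu_k,\qquad v_e=\mu_j-\mu_b\ .
$$
As in Lemma 3.2,
$$
0<c_e<\mu_j-\mu_k\le\min(u_e,v_e)\le R\ . \tag{8}
$$
Assume that $T$ is not good. We show that the numbers $c_e$ must be large and well separated, and then count them.

*Step 1. Every edge satisfies $c_e>R/p$.*

Let $C_e=\{i\in P:i\le j\}\cup\{i\in N:i<k\}$. Its $P$-vertices cover $[0,\beta_j]$, and its $N$-vertices cover the shorter interval $[0,\alpha_k]$. So nothing enters $C_e$, and the amount $c_e$ leaves it. Since $a\in C_e$ and $b\notin C_e$, the claim follows from Lemma 4.6.

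*Step 2. If $e=(j,k)$ precedes $e'=(j',k')$ and $j'<k$, then $|c_{e'}-c_e|>\min(u_e,v_{e'})/p$.*

The set $Z=C_{e'}\setminus C_e$ is nonempty and contains neither $a$ nor $b$. Its $P$-vertices cover $[\beta_j,\beta_{j'}]$, and its $N$-vertices cover $[\alpha_k,\alpha_{k'}]$. The first length minus the second is $\eta=c_{e'}-c_e$.

Both intervals lie in $[\alpha_k,\beta_{j'}]$. The part of the flow that is laid out there goes from indices at most $j'$ to indices at least $k>j'$. It may therefore be redistributed arbitrarily among these indices, subject to its margins. We redistribute it so that as much as possible stays inside $Z$.

If $\eta\ge0$, then $j'\in Z$, nothing enters $Z$, and $\eta$ leaves it. Lemma 4.6, applied to $Z$ and the pair $(j',b)$, gives $\eta>v_{e'}/p$. If $\eta<0$, then $k\in Z$, nothing leaves $Z$, and $|\eta|$ enters it. Lemma 4.6, applied to the complement of $Z$ and the pair $(a,k)$, gives $|\eta|>u_e/p$.

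*Step 3. Counting the edges.*

By (8) and Step 1, each edge has $\min(u_e,v_e)\in(d,2d]$ for one of the values $d=R/2,\dots,R/2^L$. Classify the edges by $d$ and by whether $u_e\le v_e$. There are at most $2L$ classes, so it suffices to show that each has at most $4p$ edges.

Fix a class. The numbers $\mu_i$ at the ends of its edges lie in an interval of length $2d$, namely $[\mu_a-2d,\mu_a]$ or $[\mu_b,\mu_b+2d]$. Split the class, in its order, into blocks. Block $h$ starts with the first unused edge $(j_h,k_h)$, and it contains all further edges $(j,k)$ of the class with $j<k_h$. Let $k'_h$ be the $N$-end of its last edge, and let $\ell_h=\mu_{j_h}-\mu_{k'_h}$.

Step 2 applies to any two edges of a block, so their numbers $c_e$ are more than $d/p$ apart. By Step 1 and (8), these numbers lie in $(d/p,\ell_h)$. Hence block $h$ has at most $p\ell_h/d$ edges.

Finally, $k'_h\le k_{h+1}<j_{h+2}$. So the intervals $[\mu_{k'_h},\mu_{j_h}]$ with $h$ of a given parity have disjoint interiors, and $\sum_h\ell_h\le4d$. The class thus has at most $4p$ edges. Altogether $T$ has at most $8pL$ edges, a contradiction. $\square$

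**Proof of Theorem 4.4.** Let $q=10pL$. By Lemma 4.7, every subtree on real indices with at least $q$ vertices is good. Let $H$ be the subgraph of $G$ induced by the real indices, and let $\kappa$ be its number of components.

By Lemma 3.2(i), all neighbours of a vertex in $H$, except possibly the smallest and the largest, are leaves of $H$. So a component with at least $q$ vertices consists of a path of *centres* with leaves attached to them. Walk along this path, collecting centres together with their leaves, and close a *cluster* whenever at least $q$ vertices have been collected. The clusters are vertex-disjoint subtrees. They miss fewer than $q$ vertices of each component of $H$.

From a cluster with $z$ vertices we obtain a light star with at least $z/(2q)$ edges, as follows.

- If $z\le2q$, we replace the flow on the cluster by an equivalent forest flow with a light edge. Since a subtree is replaced by a forest on the same vertices, the whole graph remains a forest.
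- If $z>2q$, the last centre $i$ of the cluster has $\ell>z-q-1>z/2-1$ leaves. The $\lfloor\ell/p\rfloor$ smallest values on the edges to these leaves add up to at most $\delta_i/p$. By Lemma 3.2(ii), those edges form a light star. Their number exceeds $z/(2p)-2\ge10z/(2q)-2>z/(2q)$.

These stars have $g\ge(m-\kappa q)/(2q)$ edges in all. By Lemma 4.5 and Theorem 3.5, some schedule with loads $\lambda$ has at most $2(m-1)-D$ preemptions, where $D=\max(g,\kappa-1)$. It is optimal by Propositions 2.1 and 2.2. Now
$$
3D\ \ge\ 2g+\kappa-1\ \ge\ m/q-1\ ,
$$
and since $D$ is an integer, $D\ge\lfloor m/(3q)\rfloor$. $\square$

## A An example

We run Algorithm 3.1 on the speeds $(1,0.8,0.6,0.3)$ and loads $(10,8,6,3)$ of the example in [4]. Here $\mu=(10,6.4,3.6,0.9)$. Let the weights be $(9,7,3,1.9)$.

Then $P=\{1,3\}$, with intervals $[0,1]$ and $[1,1.6]$, and $N=\{2,4\}$, with intervals $[0,0.6]$ and $[0.6,1.6]$. The edges are $(1,2)$, $(1,4)$ and $(3,4)$, with $c_{12}=1$, $c_{14}=0.4$ and $c_{34}=1$. By (7),
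$$
t_{14}=4/7,\qquad t_{34}=19/6,\qquad t_{12}=5\ .
$$
Following the tokens gives the schedule below.

| Job | Segments | Work |
|---|---|---|
| $J_1$ | $M_2$ in $[0,5)$; $M_1$ in $[5,10)$ | $9$ |
| $J_2$ | $M_4$ in $[0,4/7)$; $M_1$ in $[4/7,5)$; $M_2$ in $[5,8)$ | $7$ |
| $J_3$ | $M_1$ in $[0,4/7)$; $M_4$ in $[4/7,3)$; $M_3$ in $[19/6,6)$ | $3$ |
| $J_4$ | $M_3$ in $[0,19/6)$ | $1.9$ |

The numbers of preemptions are $(1,2,2,0)$. The swap $(3,4)$ takes place after $M_4$ has stopped, so it costs only one preemption. This is the kind of saving that Section 4.2.2 exploits.

## References

[1] O. Braun, G. Schmidt, Parallel processor scheduling with limited number of preemptions, SIAM Journal on Computing 32 (2003) 671–680.

[2] T. Ebenlendr, J. Sgall, Optimal and online preemptive scheduling on uniformly related machines, Journal of Scheduling 12 (2009) 517–527.

[3] L. Epstein, A. Levin, The benefit of preemption with respect to the $\ell_p$ norm, Operations Research Letters 46 (2018) 462–468.

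[4] L. Epstein, T. Tassa, Optimal preemptive scheduling for general target functions, Journal of Computer and System Sciences 72 (2006) 132–162.

[5] M. R. Garey, D. S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, Freeman, 1979.

[6] T. Gonzalez, S. Sahni, Preemptive scheduling of uniform processor systems, Journal of the ACM 25 (1978) 92–101.

[7] Y. Hamdani, P. Richard, A. Bertout, J. Goossens, E. Grolleau, Preempt less, schedule better: revisiting PCG for real-time uniform processors, in: Proceedings of ECRTS 2026, LIPIcs 375, article 2.

[8] G. H. Hardy, J. E. Littlewood, G. Pólya, Inequalities, Cambridge University Press, 1934.

[9] Y. Jiang, Z. Weng, J. Hu, Algorithms with limited number of preemptions for scheduling on parallel machines, Journal of Combinatorial Optimization 27 (2014) 711–723.

[10] R. McNaughton, Scheduling with deadlines and loss functions, Management Science 6 (1959) 1–12.

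[11] H. Shachnai, T. Tamir, G. J. Woeginger, Minimizing makespan and preemption costs on a system of uniform machines, Algorithmica 42 (2005) 309–334.

[12] A. J. Soper, V. A. Strusevich, Power of preemption on uniform parallel machines, in: Proceedings of APPROX/RANDOM 2014, LIPIcs 28, pp. 392–402.
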